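# The invertibility of partial least squares regression

Claude

*Autonomous unpublished manuscript*

**Summary.** Partial least squares (PLS) regression rescales the canonical coefficients of ordinary least squares (OLS) by factors that depend on the response. We ask whether this can be undone. For a univariate response and a fixed design whose $m$ non-zero eigenvalues are distinct, we show that PLS with $k<m$ factors determines OLS for almost all responses if and only if explicit inequalities hold on every set of $k+1$ eigenvalues. With normal errors of known variance, these are exactly the designs on which the PLS estimator is sufficient. We find sharp thresholds for the condition number, and the largest number of OLS estimates that can share a PLS estimate with non-zero canonical coefficients. Whether or not the inequalities hold, two PLS estimates with different numbers of factors determine OLS for almost all responses.

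*Keywords:* Maximum likelihood degree; Multicollinearity; Partial least squares; Shrinkage factors; Sufficiency

## 1. Introduction

Partial least squares (PLS) regression is commonly grouped with ridge regression (RR) and principal components regression (PCR), because all three multiply the canonical coefficients of ordinary least squares (OLS) by shrinkage factors (Frank and Friedman, 1993). In one respect RR and PCR are opposites. Anyone who knows the design and the ridge constant can recover the OLS estimate from a ridge estimate, whereas PCR discards whole coefficients. PLS is usually described as a method of dimension reduction, which suggests that it belongs with PCR.

Butler and Denham (2000) showed that the PLS shrinkage factors oscillate about 1, and gave an explicit formula for them when the number of eigenvalues exceeds the number of factors by one. Related results are due to Lingjærde and Christophersen (2000). Blazère *et al.* (2014) and Foschi (2025) expressed the factors as averages of extreme factors that depend only on the design, and Foschi determined their range. The derivative of the estimator has been used for interval estimates and degrees of freedom (Denham, 1997; Krämer and Sugiyama, 2011). All this work goes from the response to the estimate. Butler and Denham closed by advising a comparison of the PLS coefficients with those of OLS. We ask whether that comparison can be made from the PLS estimate and the design alone, a question that we have not found in the literature.

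We assume a univariate response, a fixed design whose $m$ non-zero eigenvalues are distinct, and a fixed number $k<m$ of factors. Theorem 1 characterizes the designs on which PLS can be inverted for almost all responses: certain products of two extreme shrinkage factors must lie between 0 and 9. One-factor PLS is always invertible, and two-factor PLS is invertible exactly when every three eigenvalues satisfy the triangle inequality. The largest condition number of $X'X$ that guarantees invertibility is 2 for even $k$ and $1+8^{1/k}$ for odd $k\geqslant3$.

We then examine what is lost on the other designs. Theorem 2 gives the exact maximum number of OLS estimates behind a PLS estimate with non-zero canonical coefficients. The upper bound rests on a count of complex solutions by Eur *et al.* (2021), and we show that widely separated eigenvalues make all these solutions real. Theorem 3 shows that a second PLS estimate, or the OLS regression sum of squares, removes the ambiguity for almost all responses. Three examples follow, two of them using designs from Butler and Denham (2000).

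## 2. Invertibility of related methods

Let $Y=X\beta+\epsilon$, where $X$ is fixed and has $n$ rows, and the errors are independent $N(0,\sigma^2)$ with $\sigma$ known. The error distribution matters only for statements about sufficiency and information. Let $\lambda_1>\dots>\lambda_m>0$ be the non-zero eigenvalues of $X'X$, with unit eigenvectors $u_j$, and put

$$z_j=u_j'X'Y,\qquad y_j=z_j/\sqrt{\lambda_j}.$$

The vector $y$ is equivalent to the minimum length OLS estimate, and $\sum y_j^2$ is the OLS regression sum of squares. Also $y\sim N(\eta,\sigma^2I)$, where $\eta_j=\sqrt{\lambda_j}\,u_j'\beta$ and $\eta$ ranges over $\mathbb R^m$. Since $y$ is minimal sufficient, a function of $y$ is sufficient if and only if it is one-to-one outside a null set.

An estimate with shrinkage factors $f_1,\dots,f_m$ is

$$\hat\beta=\sum_{j=1}^m\frac{v_j}{\sqrt{\lambda_j}}\,u_j,\qquad v_j=f_jy_j. \tag{1}$$

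For RR the $f_j$ are positive constants, so the estimator is sufficient on every design. For PCR some $f_j$ are 0, so it is sufficient on none.

For PLS, let $L$ be the $k$-dimensional space of vectors $(h(\lambda_1),\dots,h(\lambda_m))$, where $h$ is a polynomial of degree at most $k$ with $h(0)=0$. We identify such vectors with their polynomials. The PLS shrinkage vector is the unique $f\in L$ such that

$$\sum_{j=1}^m y_j^2(1-f_j)h_j=0\qquad\text{for all }h\in L \tag{2}$$

(Butler and Denham (2000), equations (5) and (9)). The non-singularity of Vandermonde matrices gives a property that will be used repeatedly.

> (V) Any $k$ co-ordinates of a vector in $L$ determine the others linearly, as do any $m-k$ co-ordinates of a vector in $L^\perp$.

Let $\Omega$ be the set of real vectors with no zero co-ordinate, and write $\Psi_k(y)=v$ for the map defined on $\Omega$ by equations (1) and (2). We call $k$-factor PLS *invertible* if $\Psi_k$ is one-to-one on $\Omega$. Products, quotients and powers of vectors are taken co-ordinatewise.

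## 3. Invertibility of partial least squares regression

We first express inversion as an optimization problem. Given $v\in\Omega$, put $w=v^2$ and

$$\Phi(f)=\sum_{j=1}^m w_j\left(\frac1{f_j}+\log|f_j|\right),\qquad f\in L\cap\Omega .$$

Let $L_+$ be the convex cone of vectors in $L$ with all co-ordinates positive. It contains $(\lambda_1,\dots,\lambda_m)$.

*Lemma 1.* The preimages of $v\in\Omega$ are the vectors $y=v/f$, where $f$ is a critical point of $\Phi$. The Hessian at such a point is

$$H(h)=\sum_{j=1}^m y_j^2\,\frac{2-f_j}{f_j}\,h_j^2,\qquad h\in L. \tag{3}$$

The function $\Phi$ attains its minimum over $L_+$, so a preimage exists. At most one preimage has all its shrinkage factors in $(0,2]$.

*Proof.* The critical points are the solutions of

$$\sum_{j=1}^m w_j\,\frac{1-f_j}{f_j^2}\,h_j=0\qquad\text{for all }h\in L, \tag{4}$$

which is equation (2) with $y=v/f$. A second differentiation gives equation (3). The function $1/x+\log x$ tends to infinity at both ends of $(0,\infty)$, so the sublevel sets of $\Phi$ in $L_+$ are compact. The same function is strictly convex on $(0,2]$, which gives the last assertion. □

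Thus every $v\in\Omega$ is a possible PLS estimate, however few factors are used. On $L_+$, $\Phi$ has the form of a negative log-likelihood for a normal model with linearly constrained variances. The region of convexity is familiar in that setting (Zwiernik *et al.*, 2017).

For a set $T$ of $k+1$ indices and $j\in T$, define

$$F_j^T=1-\prod_{i\in T,\ i\ne j}\left(1-\frac{\lambda_j}{\lambda_i}\right).$$

This is the shrinkage factor at $\lambda_j$ when the response is concentrated on the other members of $T$, and is one of the extreme factors of Foschi (2025). At the smallest eigenvalue in $T$ it lies in $(0,1)$, and the sign of $F_j^T-1$ alternates through $T$.

*Theorem 1.* For distinct eigenvalues and $1\leqslant k<m$, the following statements are equivalent:

(a) $k$-factor PLS is invertible;

(b) the $k$-factor PLS estimator is sufficient in the model of Section 2;

(c) for every set $T$ of $k+1$ indices,

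$$0\leqslant F_i^TF_j^T\leqslant9\qquad\text{for all distinct }i,j\in T. \tag{5}$$

The proof reduces to the case $m=k+1$, which we treat first.

*Lemma 2.* Let $m=k+1$. If condition (5) holds, then for every $y\in\Omega$ all the $f_j$ are positive and $H$ is positive definite on $L$. If it fails, there is a non-empty open subset of $L$ consisting of shrinkage vectors for which either some $f_j<0$, or all $f_j>0$ and $H$ takes a negative value.

*Proof.* Drop the superscript $T$ and put $x_j=F_j-1$. Lagrange interpolation at 0 gives $\sum 1/x_j=-1$ and $L=\{h:\sum h_j/x_j=0\}$. Hence equation (2) says that $y_j^2(f_j-1)=C/x_j$ for a constant $C$, which is theorem 2 of Butler and Denham (2000). Equivalently,

$$f_j=1+x_jp_j,\qquad p_j=C/(x_j^2y_j^2).$$

The requirement $f\in L$ gives $\sum p_j=1$, so $C>0$. Every strictly positive probability vector $(p_j)$ arises, and open sets of such vectors correspond to open subsets of $L$. With $s_j=h_j/x_j$, we have $\sum s_j=0$ and

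$$H(h)=C\sum_j d(x_j,p_j)s_j^2,\qquad d(x,p)=\frac{1-xp}{p(1+xp)} .$$

If $F=1+x\geqslant0$, $F'=1+x'\geqslant0$, $p,q>0$ and $p+q=1$, direct expansion gives

$$d(x,p)+d(x',q)=\frac{(p\sqrt F-q\sqrt{F'})^2+(3-\sqrt{FF'})(1+\sqrt{FF'})\,pq}{pq(1+xp)(1+x'q)} . \tag{6}$$

Suppose that condition (5) holds. Since $F_m>0$, all $F_j\geqslant0$, and hence all $f_j>0$. If $k=1$, then $F_1F_2=1$ and equation (6) shows that $H$ is positive definite. If $k=2$, the inequality $F_1\geqslant0$ is equivalent to $\lambda_1\leqslant\lambda_2+\lambda_3$. Then $x_1,x_3<0$ and

$$0<x_2=\frac{(\lambda_1-\lambda_2)(\lambda_2-\lambda_3)}{\lambda_1\lambda_3}<1, \tag{7}$$

so every $d(x_j,p_j)$ is positive.

Now let $k\geqslant3$, so that at least two of the $x_j$ are positive. We may assume that $d(x_i,p_i)\leqslant0$ for some $i$. Put $q=1-p_i$ and $x'=\max_{j\ne i}x_j>0$. By equation (6),

$$d(x',q)\geqslant-d(x_i,p_i)\geqslant0 .$$

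For $j\ne i$ we have $-1<x_jp_j<x'q$, and therefore $p_jd(x_j,p_j)>q\,d(x',q)$. If $s\ne0$ and $\sum s_j=0$, the Cauchy–Schwarz inequality gives

$$\sum_{j\ne i}d(x_j,p_j)s_j^2>q\,d(x',q)\sum_{j\ne i}\frac{s_j^2}{p_j}\geqslant d(x',q)s_i^2\geqslant-d(x_i,p_i)s_i^2 .$$

Thus $H$ is positive definite.

Suppose instead that condition (5) fails. If some $F_j<0$, then $f_j<0$ whenever $p_j$ is close to 1. Otherwise all $f_j$ are positive and $F_iF_j>9$ for some pair. Take $p_i+p_j=1$ with $p_i\sqrt{F_i}=p_j\sqrt{F_j}$. By equation (6), $d(x_i,p_i)+d(x_j,p_j)<0$, and this persists at all nearby strictly positive probability vectors. The vector with $s_i=1$, $s_j=-1$ and other entries 0 then makes $H$ negative. □

*Proof of theorem 1.* Assume (c), and let $y\in\Omega$ have shrinkage vector $f$. Consider the cone

$$K=\Big\{\omega\geqslant0:\ \sum_j\omega_j(1-f_j)h_j=0\text{ for all }h\in L\Big\},$$

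which Foschi (2025) used to study the range of $f$. It contains $y^2$, so $y^2$ is a sum of vectors on extreme rays of $K$. On the support of an extreme ray, the vectors $(1-f_j)(\lambda_j,\dots,\lambda_j^k)$ form a minimal dependent set. The support is therefore either a single index with $f_j=1$ or a set $T$ of $k+1$ indices. At least one term is of the second kind, since $1-f(\lambda)$ has at most $k$ roots.

For a term $\omega$ of the second kind, the restriction of $f$ to $T$ is the shrinkage vector for the eigenvalues in $T$ and the squared responses $\omega_j$. By lemma 2, $f$ is positive on $T$ and the form $\sum_{j\in T}\omega_j(2-f_j)h_j^2/f_j$ is positive definite on $L$. For a term of the first kind the corresponding form is $\omega_jh_j^2\geqslant0$. The supports cover all the indices, and the forms add up to $H$. Hence $f\in L_+$ and $H$ is positive definite.

This holds for every $y\in\Omega$. Consequently $v=\Psi_k(y)$ is in $\Omega$, and every critical point of the associated $\Phi$ is a non-degenerate local minimum in $L_+$. A standard argument gives uniqueness (compare Mäkeläinen *et al.* (1981)). Each trajectory of the negative gradient flow in $L_+$ stays in a compact set and converges to one of these minima. Their basins are open and disjoint, and $L_+$ is connected, so there is only one. This proves (a), which implies (b).

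Finally suppose that (c) fails for $T$. From the open set in lemma 2, choose a polynomial $f$ that vanishes at none of the $m$ eigenvalues. Take a response on $T$ that produces it, and give the remaining $y_j$ small non-zero values. By continuity we obtain a non-empty open set $U\subset\Omega$ on which $\Psi_k(y)\in\Omega$ and the shrinkage vector does not minimize $\Phi$ over $L_+$. By lemma 1, every point of $\Psi_k(U)$ has at least two preimages.

The image of $\Psi_k$ contains $\Omega$, so by Sard's theorem its Jacobian determinant is not identically 0. This determinant is a rational function, so it is non-zero somewhere in $U$, and $\Psi_k(U)$ has positive measure. If $\Psi_k$ were one-to-one outside a null set $Z\subset\Omega$, then $\Psi_k(U)$ would lie in the null set $\Psi_k(Z)$. Hence (b) fails. □

The calculations for $k=1$ and $k=2$, in particular inequality (7), give the first corollary.

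*Corollary 1.* One-factor PLS is always invertible. For $m\geqslant3$, two-factor PLS is invertible if and only if $\lambda_1\leqslant\lambda_{m-1}+\lambda_m$.

*Corollary 2.* Let $\kappa_k=2$ for even $k$ and $\kappa_k=1+8^{1/k}$ for odd $k\geqslant3$. If $\lambda_1/\lambda_m\leqslant\kappa_k$, then $k$-factor PLS is invertible. For every $m>k$ and $\kappa>\kappa_k$, it is not invertible on some design with $\lambda_1/\lambda_m=\kappa$.

*Proof.* Scale so that $\lambda_m=1$. If $\lambda_1\leqslant2$, then $|1-\lambda_j/\lambda_i|\leqslant1$ for all $i,j$, and so $0\leqslant F_j^T\leqslant2$.

Let $k\geqslant3$ be odd and $\lambda_1\leqslant\kappa_k$, noting that $2<\kappa_k\leqslant3$. Fix $T$ and write $F(s)$ for the extreme factor at its eigenvalue $s$. At the largest eigenvalue $t$ in $T$ we have $1<F(t)\leqslant1+(\kappa_k-1)^k=9$. Consider $s<t$. If $s>2$, then

$$|F(s)-1|\leqslant(s-1)^{k-1}\frac{\kappa_k-s}{\kappa_k}\leqslant\frac{(\kappa_k-1)^k}{4\kappa_k}<1 .$$

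If $s\leqslant2$, then $|F(s)-1|<1$ directly. In this case $F(s)>1$ requires a smaller eigenvalue in $T$, whose term in the product has modulus at most $s-1$. In both cases, therefore, $0<F(s)\leqslant\min(2,s)$.

It remains to bound $F(s)F(t)$ when $F(s)>1$. By alternation, $T$ has an eigenvalue between $s$ and $t$. Two of the $k$ terms $t/\lambda_i-1$ are thus at most $(\kappa_k-1)/s$, and

$$F(s)F(t)\leqslant s(1+8/s^2)\leqslant9 .$$

For the converse, take $\lambda_1=\kappa$ and let the other eigenvalues tend to 1. Then $F_1^T\to1-(1-\kappa)^k$. This is negative for even $k$. For odd $k\geqslant3$ it exceeds 9, while another extreme factor in $T$ exceeds 1. □

## 4. Responses with a common estimate

We now measure how far PLS can be from invertible. Define

$$D(m,k)=\sum_{i=0}^{k-1}2^i\binom{m-k-1+i}{i},$$

so that $D(m,2)=2m-3$ and $D(m,m-1)=2^{m-1}-1$.

We need the following result of Eur *et al.* (2021), theorem 1.4 and corollary 1.2. Let $\mathcal L$ be a $k$-dimensional complex subspace contained in no co-ordinate hyperplane. For generic $s$, the number of $f\in\mathcal L$ with no zero co-ordinate and $s/f^2-1/f\in\mathcal L^\perp$, counted with multiplicity, is $(-2)^k\chi(1/2)$. Here $\chi$ is the characteristic polynomial of the matroid of $\mathcal L$. For the uniform matroid of rank $k$ on $m$ elements, the number is $D(m,k)$. Orthogonality over $\mathbb C$ always refers to the bilinear form $\sum a_jb_j$.

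*Theorem 2.* Let $1\leqslant k<m$ and $v\in\Omega$.

(a) For any distinct eigenvalues, $v$ has at most $D(m,k)$ preimages under $\Psi_k$.

(b) There is a $\delta>0$, depending on $v$ and $k$, such that $v$ has exactly $D(m,k)$ preimages whenever $\lambda_{j+1}/\lambda_j<\delta$ for all $j<m$. The corresponding critical points of $\Phi$ are non-degenerate.

*Proof.* For (a), we first show that equations (4) have finitely many complex solutions. Otherwise the solutions contain an irreducible curve, and the $f_j$ are meromorphic functions on its smooth compact model. Taking $h=f$ shows that $\sum w_j/f_j$ is constant. Taking $h=\mathrm df$ then gives $\sum w_j\,\mathrm df_j/f_j=0$. Some $f_j$ has a pole, and since all $w_j>0$, the residues show that another co-ordinate vanishes at the same point.

At that point, the vector $w(1-f)/f^2\in L^\perp$ has poles in exactly the co-ordinates where $f$ vanishes. By (V) there are at least $k+1$ of these. By (V) again every $f_j$ vanishes there, which is a contradiction.

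Isolated complex solutions of $k$ equations in $k$ unknowns persist under small perturbations. It is therefore enough to bound the number of solutions of $s/f^2-\tilde w/f\in L^\perp$, where $\tilde w$ is positive and rational and $s$ is generic. Rescale so that the $\tilde w_j$ are integers, and repeat the $j$th co-ordinate $\tilde w_j$ times. This gives a system of the kind counted by Eur *et al.* The matroid of $L$ is uniform by (V), and repeating co-ordinates does not change $\chi$. Part (a) follows.

For (b), choose $N\subset B\subset\{1,\dots,m-1\}$ with $|B|=k-1$, such that the smallest index outside $N$ is also outside $B$. If this index is $k-i$, then $B$ contains all smaller indices and $i$ of the $m-k-1+i$ larger ones. Each of these $i$ indices may or may not be in $N$. There are thus $D(m,k)$ pairs $(B,N)$, and we construct a critical point for each.

Consider

$$f(\lambda)=c\,\frac{\lambda}{\lambda_m}\prod_{i\in B}\left(1-\frac{t_i\lambda}{\lambda_i}\right),$$

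and put

$$M_j=\frac{\lambda_j}{\lambda_m}\prod_{i\in B,\ i>j}\left(-\frac{\lambda_j}{\lambda_i}\right),\qquad P_j=\prod_{i\in B\setminus N,\ i>j}t_i .$$

For $j\in N$ substitute $t_j=1-b_j/(cM_jP_j)$. The $k$ free parameters are $c$, the $t_i$ with $i\in B\setminus N$, and the $b_j$ with $j\in N$. As $\max_j\lambda_{j+1}/\lambda_j\to0$, we have $|M_j|\to\infty$ for $j<m$, and

$$\begin{aligned}
f_m&\to c,\\
f_j&\to b_j&&(j\in N),\\
f_j/M_j&\to cP_j(1-t_j)&&(j\in B\setminus N),\\
f_j/M_j&\to cP_j&&(j\notin B,\ j<m).
\end{aligned}$$

The convergence is locally uniform, with all derivatives, where $c$, the $b_j$ and the free $t_i(1-t_i)$ are non-zero. Hence $\Phi-\sum_{j\notin N}w_j\log|M_j|$ converges in the same sense to

$$\frac{w_m}{c}+(w_m+A_m)\log|c|+\sum_{j\in N}w_j\Big(\frac1{b_j}+\log|b_j|\Big)+\sum_{i\in B\setminus N}\big(A_i\log|t_i|+w_i\log|1-t_i|\big),$$

where $A_i=\sum_{j<i,\ j\notin N}w_j$. The condition on $(B,N)$ ensures that $A_i>0$ for $i\in B\setminus N$. The limit separates in the parameters and has the non-degenerate critical point

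$$c=\frac{w_m}{w_m+A_m},\qquad b_j=1,\qquad t_i=\frac{A_i}{A_i+w_i}.$$

For sufficiently small eigenvalue ratios, $\Phi$ has a non-degenerate real critical point near this one. There the roots $\lambda_i/t_i$ are distinct and $c\ne0$, so the parameters are local co-ordinates on $L$. The orders of magnitude of the roots identify $B$, and the indices $j<m$ for which $f_j$ stays bounded identify $N$. The $D(m,k)$ critical points are therefore distinct, and by (a) there are no others. □

Given a prior for $\beta$, the information lost by reporting $v$ in place of $y$ is the conditional mutual information $I(\beta;y\mid v)$. For PCR it can be arbitrarily large.

*Corollary 3.* For $k$-factor PLS with $k<m$, the supremum of $I(\beta;y\mid v)$ over priors, known variances and designs with $m$ distinct non-zero eigenvalues is $\log D(m,k)$.

*Proof.* Each $f_j$ is a rational function of $y$, not identically 0 by lemma 1, so $v\in\Omega$ almost surely. Let $J$ be a measurable label for $y$ among the preimages of $v$. Writing $\operatorname{Ent}$ for entropy,

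$$I(\beta;y\mid v)=\operatorname{Ent}(J\mid v)-\operatorname{Ent}(J\mid v,\beta)\leqslant\log D(m,k).$$

By theorem 2(b) and the implicit function theorem, there are a design and a ball on which $\Psi_k$ has $D(m,k)$ smooth inverse branches with disjoint open images. Use these branches as the labels over the ball. Generate $\eta$ by applying a uniformly chosen branch to a uniform point of the ball. This prior has a density, so as $\sigma\to0$ the law of $y$ converges to it in total variation, and $\operatorname{Ent}(J\mid v)\to\log D(m,k)$. Also $J$ equals the branch of $\eta$ with probability tending to 1, so $\operatorname{Ent}(J\mid v,\beta)\to0$ by Fano's inequality. □

The last theorem shows how the lost information can be restored. We allow $l=m$ factors, for which PLS is OLS.

*Theorem 3.* For any distinct eigenvalues and $1\leqslant k<l\leqslant m$, each of the statistics

$$\big(\Psi_k(y),\Psi_l(y)\big)\qquad\text{and}\qquad\Big(\Psi_k(y),\sum_jy_j^2\Big)$$

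is one-to-one outside a null set, and so is sufficient in the model of Section 2.

*Proof.* By corollary 1 we may take $k\geqslant2$. We work over $\mathbb C$. Let $G_k(\omega)$ be the $k\times k$ matrix with $(a,b)$ entry $\sum_j\omega_j\lambda_j^{a+b}$. Equations (1) and (2) define $\Psi_k(y)$ whenever $G_k(y^2)$ is non-singular.

For either statistic, the set of $y$ that share their value with another vector is constructible. If it misses a non-empty open subset of $\mathbb C^m$, it lies in a proper algebraic subset, whose real points form a null set. We shall find such an open set where exactly one preimage under $\Psi_k$ escapes to infinity.

Write $f=t\phi$, where $\phi\in L$ has no zero co-ordinate and $\phi_m=1$. Equations (4) become

$$\sum_jw_j\,\frac{1-t\phi_j}{\phi_j^2}\,h_j=0\qquad\text{for all }h\in L. \tag{8}$$

They hold with $t=0$ exactly when $w=r\phi^2$ for some $r\in L^\perp$. The pairs $(\phi,r)$ form an irreducible variety $\mathcal E$ of dimension $m-1$. Each property below holds on a non-empty Zariski open subset of $\mathcal E$, so they all hold on one such subset $\mathcal E'$.

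(i) The form $Q(h,h')=\sum r_jh_jh'_j/\phi_j$ on $L$ has null space spanned by $\phi$. To see this, let $\phi$ have $k-1$ distinct non-zero roots $\zeta_i$. The polynomials $\phi$ and $\phi/(\lambda-\zeta_i)$ form a $Q$-orthogonal basis of $L$. The diagonal entries are 0 and non-zero multiples of $\sum_jr_j\lambda_j/(\lambda_j-\zeta_i)$, and the latter are generically non-zero.

(ii) All $r_j\ne0$, $G_k(r)$ is non-singular and $\sum r_j\phi_j^2\ne0$. The last two properties use $\lambda^{k+1}\notin L$. The matrix $G_k(r)$ is antitriangular with antidiagonal entries $\sum r_j\lambda_j^{k+1}$, and $\lambda^{k+1}$ is a linear combination of squares of members of $L$.

(iii) We have $\sum r_j\ne0$, $G_l(r)$ is non-singular, and the $l$-factor shrinkage vector $g$ computed with $r$ in place of $y^2$ satisfies $\sum r_jg_j^2\ne0$. For an instance, take $r\in L^\perp$ with exactly $l$ non-zero co-ordinates and non-zero sum. Then $g=1$ on its support.

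By (i), the map $\pi(\phi,r)=r\phi^2$ has injective differential on $\mathcal E'$. The closure $W$ of its image is therefore an irreducible hypersurface. Choose $w^0=\pi(\phi^0,r^0)$ to be a smooth point of $W$ outside $\pi(\mathcal E\setminus\mathcal E')$, a set of dimension at most $m-2$. At any preimage $(\phi,r)$ of $w^0$, the vectors $\phi^2\dot r+2r\phi\dot\phi$ fill the tangent space of $W$, and they are orthogonal to $1/\phi$. The normal direction is unique, so $\phi=\phi^0$. This is the classical biduality argument (Gelfand *et al.*, 1994).

The linearization of equations (8) in $(\phi,t)$ at $(\phi^0,0)$ is

$$2Q(\dot\phi,h)+\dot t\sum_jw_j^0h_j/\phi_j^0=0 .$$

Taking $h=\phi^0$ gives $\dot t=0$ by (ii). Then (i) and $\dot\phi_m=0$ give $\dot\phi=0$. Thus, for $w$ near $w^0$, there is a unique solution $(\phi(w),t(w))$ near $(\phi^0,0)$. It is holomorphic in $w$, and $t(w)\ne0$ for $w\notin W$.

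We claim that all other solutions $\tilde f$ of equations (4) have co-ordinates bounded away from 0 as $w\to w^0$. Otherwise $\varepsilon=\min_j|\tilde f_j|\to0$ along a sequence. The largest co-ordinate of $w(1-\tilde f)/\tilde f^2\in L^\perp$ then has exact order $\varepsilon^{-2}$, and by (V) so do at least $k+1$ co-ordinates. Hence $k+1$ of the $\tilde f_j$ are $O(\varepsilon)$, and by (V) all of them are. Along a subsequence, $\tilde f/\tilde f_m$ converges to a vector with no zero co-ordinate that solves equations (8) with $t=0$ and $w=w^0$. This vector must be $\phi^0$, contradicting local uniqueness.

Now let $v$ be near a square root of $w^0$, with $w=v^2\notin W$, and put $y=v/\{t(w)\phi(w)\}$. As $w\to w^0$ we have $t^2y^2\to r^0$, so $\Psi_k(y)$ and $\Psi_l(y)$ are defined. Since $\Psi_k(y)=v$, these vectors $y$ fill an open set. By the claim, every other preimage $\tilde y$ of $v$ stays bounded. But $|\sum y_j^2|\to\infty$ by (iii), which settles the second statistic.

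For the first, (iii) shows that $\Psi_l(y)=O(|t|^{-1})$ and that $\sum_j\Psi_l(y)_j^2$ has exact order $|t|^{-2}$. If $\Psi_l(\tilde y)=\Psi_l(y)$, the $l$-factor normal equations for $\tilde y$ would give

$$\sum_j\Psi_l(y)_j^2=\sum_j\tilde y_j\Psi_l(y)_j=O(|t|^{-1}),$$

which is impossible for $w$ close to $w^0$. □

## 5. Examples

The first example has eigenvalues $(10,5,1)$ and $k=2$, so the triangle inequality of corollary 1 fails. Table 1 lists three responses with the same PLS estimate, the maximum allowed by theorem 2. They disagree even about the sign of the leading OLS coefficient. The first two also share the value $\sum y_j^2=136.2$, so the null set in theorem 3 is needed for the second statistic.

**Table 1.** Three responses whose two-factor PLS estimate has canonical coefficients $(3/5,\sqrt6,21/\sqrt5)$†

| $z_1$ | $z_2$ | $z_3$ | $f_1$ | $f_2$ | $f_3$ |
|---|---|---|---|---|---|
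| $8$ | $2\sqrt6$ | $5\sqrt5$ | $3/4$ | $5/2$ | $21/25$ |
| $-2$ | $3\sqrt6$ | $5\sqrt5$ | $-3$ | $5/3$ | $21/25$ |
| $-0.924$ | $10.930$ | $10.177$ | $-6.492$ | $1.121$ | $0.923$ |

†The first two rows are exact and the third is rounded.

Negative factors are not necessary for ambiguity. With eigenvalues $(40,12,11,10)$ and $k=3$, all the extreme factors are positive, and hence so is every shrinkage factor. However, $F_1\approx19.45$ and the others are close to 1, so condition (5) fails.

The second example is the design with eigenvalues $1,2,\dots,11$ used by Butler and Denham (2000). For $2\leqslant k\leqslant9$, the eigenvalues $1,\dots,k,11$ give the extreme factor $1-(-1)^k\binom{10}{k}$. This is negative for even $k$ and at least 11 for odd $k$, so condition (5) fails. For $k=10$, the extreme factor at the eigenvalue $j$ is $1+(-1)^j/\binom{11}{j}$, which lies in $[0,2]$. Among $k<11$, PLS is therefore invertible exactly for $k=1$ and $k=10$.

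The third example is the detergent calibration analysed in the same paper, with 11 eigenvalues between 0.0014 and 8.0059. For each $k$ from 2 to 10, condition (5) fails for the set consisting of the largest eigenvalue and the $k$ smallest. With four factors, an estimate in $\Omega$ has at most $D(11,4)=799$ preimages, so fewer than 10 bits are lost under any prior. Moreover, the shrinkage factors that Butler and Denham tabulated are all positive, the largest being 1.825. By lemma 1, the OLS estimate for these data is recovered from any one of those fits by minimizing the convex function $\Phi$ over $L\cap(0,2]^{11}$.

## 6. Discussion

Although PLS regresses on only $k$ constructed variables, it does not reduce the dimension of the OLS estimate. Almost every canonical coefficient vector is a possible PLS estimate and has finitely many preimages. Exact sufficiency is more restrictive. It fails as soon as the design permits a coefficient to change sign, and it can also fail through expansion alone.

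When the data are centred and $m=n-1$, as is usual in spectroscopy, $\sum y_j^2=Y'Y$. Theorem 3 then says that the design, the PLS coefficients and the $R^2$ of the fit almost surely determine the entire centred response. This is a statement about exact values, and we have not studied the effect of rounding. Repeated eigenvalues, multivariate responses and a number of factors chosen by cross-validation are also outside the present results.
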